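# Group Testing with Prior Statistics and Laminar Families Fixed in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The laminar algorithms of Li, Chan, Huang, Kaced and Jaggi identify independent, non-identically distributed defectives with a number of noiseless tests comparable to the entropy $H$. All their pools come from one laminar family, which is built from the prior. We ask how much of this guarantee survives if the pools must be chosen before the prior, as a union of $r$ arbitrary laminar families on $n$ items. For all large $n$ and every $r$, we determine the best worst-case ratio between the expected number of tests and $H+1$, up to universal constant factors. When all probabilities are at most $1/2$ and $k$ is fixed, the ratio is $\Theta((\log n)^{1/k})$ for $r=2k-1$ and $\Theta((\log n/\log\log n)^{1/k})$ for $r=2k$. It is bounded if and only if $r\ge(\log n)^{\Omega(1)}$. The lower bound also holds for randomized algorithms with any fixed error probability below one. The upper bound is attained without error by explicit families of intervals.

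## I. Introduction

Group testing goes back to Dorfman [1]; see [2] for a survey. Some of $n$ items are defective, and a test on a pool of items reports whether the pool contains a defective. Li, Chan, Huang, Kaced and Jaggi [3] studied the case in which item $i$ is defective independently with a known probability $p_i$. Let $\mathbf X$ be the vector of statuses and let $\mu=\sum_i p_i$. An error-free algorithm needs at least $H(\mathbf X)$ tests on average, and the adaptive algorithms of [3] need $2H(\mathbf X)+O(\mu+1)$.

These algorithms have a useful structure. Every pool they might test belongs to a single *laminar family*, meaning that any two pools are nested or disjoint. Such a family has fewer than $2n$ nonempty members, and it can be prepared by repeatedly merging smaller pools.

The family is a code tree for the prior, however, so a new prior calls for a new family. This is a problem when the pools are premixed samples, wired circuits or stored checksums, and the risk estimates arrive later. A natural remedy is to prepare several hierarchies and let the algorithm move freely among them. How many are needed?

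Source coding suggests that very few should do. A single unknown object with any distribution can be found with at most two questions more than its entropy, on average, using only the chain $\{1\},\{1,2\},\dots$ [4]. We show that group testing behaves differently. No bounded number of laminar families stays within a constant factor of the entropy for all priors, and we find the order of the loss for every number of families.

### A. Related Work

Kealy, Johnson and Piechocki [5] reduced the leading coefficient of [3] from two to one; see also Doger and Ulukus [6]. Hierarchical procedures for a known prevalence are optimized in [7], [8]. In all these works the pools may depend on the prior.

Sets of questions that serve every distribution of a single unknown object were studied by Dagan, Filmus, Gabizon and Moran [9], and by Filmus and Mehalel [10]. Our problem is a group testing counterpart of theirs. We know of no earlier lower bound beyond the entropy for unions of several laminar families.

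The closest combinatorial results concern writing every interval as a union of a few stored intervals. Yao [11] and Alon and Schieber [12] bound the number of stored intervals. Filtser and Le [13] and Le, Milenković, Solomon and Than [14] instead bound the treewidth of the graph that they form. Powers of $\log n$ and of $\log n/\log\log n$ occur in that trade-off too. Those results concern paths in one given line or tree, whereas our families need not share any order. Covering the complement of a set by prescribed sets is also the basis of the revocation schemes in [15], [16].

We borrow three ideas. The first is to cut the depths of a tree into layers, as in [13], [16]. The second is the binomial recursion of Bentley and Saxe [17]. The third is the one-dimensional case of the same-type lemma of Bárány and Valtr [18].

### B. Contributions

We define an explicit integer $h(n,r)$ and prove two matching bounds for noiseless tests.

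- Every union of $r$ laminar families needs $\Omega(h(n,r)H(\mathbf X))$ tests on some prior with probabilities at most $1/2$. With fewer tests, the probability of success tends to zero (Theorem 1).
- One explicit union of $r$ laminar families needs at most $H(\mathbf X)+17h(n,r)\mu+1$ tests on average, for every prior (Theorem 2).

The bounds still match when all probabilities are capped at any $\gamma\in[n^{-1/4},1/2]$ (Corollary 1). The hard prior depends on the families, and we have not optimized the constants.

## II. Background

### A. Preliminaries

Logarithms are to base two. Table I lists the main symbols.

**Table I: Nomenclature**

| Notation | Description |
|---|---|
| $n$, $T$ | Number of items and number of tests |
| $\mathbf p$, $\mu$ | Prior $(p_1,\dots,p_n)$ and its sum |
| $\mathbf X$, $\mathbf Y$ | True and reported status vectors |
| $\gamma$ | Upper bound on the $p_i$ |
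| $\mathcal F$ | Library of permitted pools |
| $r$, $k$ | Number of laminar families, and $k=\lceil r/2\rceil$ |
| $h$ | The overhead $h(n,r)$ of Definition 2 |

#### 1) Model and Notations

The variables $X_i\sim\mathrm{Bernoulli}(p_i)$ are independent. Hence $H(\mathbf X)=\sum_iH_2(p_i)$, where $H_2$ is the binary entropy function. A test on a pool $F$ returns $\bigvee_{i\in F}X_i$. The *weight* of $F$ is $w(F)=\sum_{i\in F}p_i$.

An algorithm knows $\mathbf p$, chooses its tests adaptively and possibly at random, and outputs $\mathbf Y$. It is *error-free* if $\Pr[\mathbf Y\ne\mathbf X]=0$.

#### 2) Library Model

**Definition 1.** An *$r$-laminar library* is a family $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_r$ of subsets of $\{1,\dots,n\}$ in which each $\mathcal F_j$ is laminar. An *$\mathcal F$-algorithm* tests only members of $\mathcal F$.

The best ratio to the entropy that such a library can guarantee is
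$$
\rho(n,r,\gamma)=\min_{\mathcal F}\ \sup_{\mathbf p\in[0,\gamma]^n}\ \inf\ \frac{\mathbb E[T]}{H(\mathbf X)+1},
$$
where the infimum is over error-free $\mathcal F$-algorithms.

**Definition 2.** Let $k=\lceil r/2\rceil$. The *overhead* $h(n,r)$ is the least integer $h\ge1$ such that
$$
\left(\binom{h+k}{k}-1\right)\log b\ \ge\ \log n,
\qquad\text{where}\quad
b=\begin{cases}2,& r\text{ odd},\\ h+2,& r\text{ even}.\end{cases}
\tag{1}
$$

### B. Fundamental Limits

**Theorem 1 (Lower Bound).** There are universal constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $r\ge1$ and $n^{-1/4}\le\gamma\le1/2$. For every $r$-laminar library $\mathcal F$ there is a prior $\mathbf p\in[0,\gamma]^n$, with at most two distinct nonzero values and with $H(\mathbf X)\ge\log n$, such that every $\mathcal F$-algorithm satisfies
$$
\Pr\left[\mathbf Y=\mathbf X\ \text{ and }\ T<\frac{c\,h(n,r)}{\log(1/\gamma)}\,H(\mathbf X)\right]\le\frac{100}{\log n}.
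$$

In particular, an algorithm with error probability $P_e$ has
$$
\mathbb E[T]\ge\left(1-P_e-\frac{100}{\log n}\right)\frac{c\,h(n,r)}{\log(1/\gamma)}\,H(\mathbf X).
$$

The proof is in Appendix A. It first passes to a subpopulation on which the $r$ families consist of intervals in $r$ drawings of one common tree. Around a defective, the algorithm must then clear low-risk items on both sides and at many scales. Along a suitable path of the tree, each family can skip a range of scales on only one side at a time. This is why families count in pairs.

## III. Main Results

We now describe a library and an algorithm that meet Theorem 1. Let $h$, $k$ and $b$ be as in Definition 2, and put $D=\binom{h+k}{k}-1$.

### A. The Library

Add dummy items of probability zero until there are $b^D$ items. Place the items in order at the leaves of a complete $b$-ary tree, and identify each node with the interval of items below it. Deleting the dummies from all pools afterwards preserves laminarity.

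#### 1) Arcs between Depths

We define a system $\mathcal A(k,h)$ of coloured arcs on $\binom{h+k}{k}$ consecutive points. If $k=0$ or $h=0$, it is a single point. Otherwise it consists of a copy of $\mathcal A(k,h-1)$, followed by a copy of $\mathcal A(k-1,h)$, with an arc of colour $k$ from the last point of the first copy to the last point of the second.

We identify the points with the depths $0,\dots,D$.

#### 2) Pools

For each arc $(d,e)$ and each node $u$ of depth $d$, the library contains every prefix and every suffix of $u$ that is a union of nodes of depth $e$. It also contains all singletons. Call this library $\mathcal F^*$. It depends only on $n$ and $r$.

### B. The Adaptive Algorithm

*a) First Stage:* Going from left to right, cut the items into maximal intervals of weight at most one. Put these intervals in a queue.

*b) Second Stage:* Take an interval from the queue, partition it into as few pools of $\mathcal F^*$ as possible, and test each pool. Declare the items of the negative pools non-defective. In each positive pool, find one defective by the weighted binary search of Lemma 4 below.

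*c) Later Stages:* Removing that defective from its pool leaves at most two intervals. Add them to the queue, and repeat the second stage until the queue is empty.

### C. Upper Bounds on the Number of Tests $T$

**Theorem 2.** For all $n\ge2$ and $r\ge1$, the library $\mathcal F^*$ is $r$-laminar. For every $\mathbf p\in[0,1]^n$, the algorithm above is error-free and almost surely satisfies
$$
T\le 1+9h\mu+\sum_{i:X_i=1}\left(\log\frac1{p_i}+8h\right).
$$
Consequently $\mathbb E[T]\le H(\mathbf X)+17h\mu+1$.

**Corollary 1.** For all sufficiently large $n$, all $r\ge1$ and all $n^{-1/4}\le\gamma\le1/2$,
$$
\rho(n,r,\gamma)=\Theta\left(1+\frac{h(n,r)}{\log(1/\gamma)}\right),
$$
with universal implied constants. For fixed $\gamma$, the ratio has the orders in Table II, and it is bounded if and only if $r\ge(\log n)^{\Omega(1)}$.

**Table II: The best ratio to the entropy, for fixed $\gamma$**

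| Number of families | Order of $\rho$ |
|---|---|
| $1$ | $\log n$ |
| $2$ | $\log n/\log\log n$ |
| $3$ | $\sqrt{\log n}$ |
| $2k-1$, with $k$ fixed | $(\log n)^{1/k}$ |
| $2k$, with $k$ fixed | $(\log n/\log\log n)^{1/k}$ |
| $\Theta(\log\log n)$ | $\log\log n$ |

Thus the constant factor that [3] obtains from one family adapted to the prior cannot be obtained from $(\log n)^{o(1)}$ families fixed beforehand.

The number of pools does not explain this loss. By [12], there are $O(n\log^*n)$ intervals such that every interval is a union of at most four of them. Take $r$ in Theorem 2 large enough that $h=1$, and simulate each test with these intervals. This nearly linear library needs at most $4(H(\mathbf X)+17\mu+1)$ tests on average, for every prior.

Theorem 2 and Corollary 1 are proved in Appendices B and C.

## IV. Appendix

### A. Proof of Theorem 1

Write
$$
L=\log n,\qquad \lambda=\log(1/\gamma)\ge1,\qquad \beta=\lceil1/\gamma\rceil,\qquad K=5000,\qquad c=\frac1{2240K}.
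$$

A *bundle* is a set of $\beta$ items. A bundle is *high-risk* if each of its items has probability $1-2^{-1/\beta}\le1/\beta\le\gamma$. It then contains a defective with probability exactly $1/2$. Since $H_2(p)\le p\log(e/p)$, its entropy lies between $1$ and $\log(e\beta)\le4\lambda$.

Suppose first that $h\le K$. Take $\lceil L\rceil$ disjoint high-risk bundles and give all other items probability zero. Then $L\le H(\mathbf X)\le8\lambda L$, so $chH(\mathbf X)/\lambda\le L/2$. Each input has probability at most $2^{-L}$. Once the algorithm's random choices are fixed, at most $2^{L/2}$ inputs are decoded correctly within $L/2$ tests. The probability in the theorem is therefore at most $2^{-L/2}\le100/L$.

From now on assume $h>K$.

#### 1) Parameters

Put $g=\lfloor(h-1)/K\rfloor$, so that $g\ge1$ and $h\le2Kg$. Define
$$
B=\begin{cases}9r^2,& r\text{ odd},\\ 11gr^2,& r\text{ even},\end{cases}
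\qquad M=2\binom{g+k}{k}+1,\qquad W=B^2M,\qquad G=\lceil L\rceil W^2.
$$
We claim that, for $n\ge n_0$,
$$
\beta\,(GB^M)^r\le n. \tag{2}
$$

Let $b'=2$ for odd $r$ and $b'=h+1$ for even $r$. Since $h-1$ fails (1),
$$
L>\tfrac12\binom{Kg+k}{k}\log b'.
$$
Moreover,
$$
\frac{\binom{Kg+k}{k}}{\binom{g+k}{k}}
=\prod_{i=1}^k\frac{Kg+i}{g+i}
\ge\frac K2\prod_{i=2}^k\frac{i+3}{i+1}
\ge\frac{Kk^2}{24}.
$$
Using $r\le2k$, $M\le3\binom{g+k}{k}$ and $\log B\le7k\log b'$, we obtain
$$
rM\log B\le42k^2\binom{g+k}{k}\log b'\le L/2.
$$

The failure of (1) at $h-1$ also gives $h<L+1$ and $\binom{k+4}{4}<L+1$. Hence $r=O(L^{1/4})$ and $G=L^{O(1)}$, so $r\log G=o(L)$ uniformly in $r$. Finally, $\log\beta\le L/4+1$. Together these prove (2).

#### 2) A Common Tree

For each $j$, fix a linear order $<_j$ of the items in which every member of $\mathcal F_j$ is an interval. A depth-first traversal of the inclusion forest of $\mathcal F_j$ gives one. Two sets are *separated* in an order if one lies entirely before the other.

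**Lemma 1.** Given $r$ linear orders on a set of size $mA^r$, there are $A$ subsets of size $m$ that are pairwise separated in every order.

*Proof.* Cut the set into $A$ equal intervals of the first order. It remains to show that $A$ disjoint sets of size $tA$ have subsets of size $t$ that are pairwise separated in one further order.

Scan that order until $t$ elements of one set have been seen. Keep those $t$ elements, retire that set, and discard everything else scanned. Each other set loses fewer than $t$ elements. Continue with the remaining sets. Every set still has at least $t$ elements when its turn comes. ∎

By (2), we may apply Lemma 1 once with $A=G$, and then recursively for $M$ levels with $A=B$. This gives a tree whose root has $G$ children. Each of them heads a complete $B$-ary tree of height $M$ whose leaves are bundles.

Let $V$ be the union of the leaves, and identify each node with the union of the leaves below it. Items outside $V$ will have probability zero, so we replace each pool by its intersection with $V$. A set belonging to several families is treated as a separate pool in each.

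Each $\mathcal F_j$ is still laminar and consists of intervals of $(V,<_j)$. Because siblings are separated, **every node is an interval in all $r$ orders**.

We use three terms.

- A child is *inner* if it is neither first nor last among its siblings in any of the orders. At most $2r$ children of a node are not inner.
- A pool *spares* a node if it does not contain the whole node.
- A collection of pools *reaches* a set $R$ of leaves if every leaf in $R$ meets one of the pools.

An interval that meets three disjoint intervals contains the middle one. Therefore
$$
\text{among the children of a node, a pool meets at most two that it spares.} \tag{3}
$$

#### 3) Traps

A *trap* consists of a non-root node $u$ of height at least two and disjoint sets $Z,R$ of leaves below inner children of $u$. We require $|Z|\le4r^2$, $|R|\le W$, and the following property.

> For every $Z'\subseteq Z$ with $|Z'|\ge|Z|/2$, any collection of pools that are contained in $u$, spare every leaf of $Z'$, and reach $R$ has at least $gr^2$ members.

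**Lemma 2.** For every child $u_0$ of the root, there is a trap with $u\subseteq u_0$.

*Proof.* Suppose there is none. We construct a path $u_0\supset u_1\supset\dots\supset u_{M-1}$ and then show that it is too long.

*Step 1: types.* Suppose $u_0,\dots,u_i$ have been chosen, with $i\le M-2$. The *level* of a pool is the largest $d$ for which it is contained in $u_d$, or $-1$ if there is no such $d$.

A pool $F\in\mathcal F_j$ *enters* a child $v$ of $u_i$ if it meets $v$, spares $v$, and is not contained in $u_i$. Its level is then at most $i-1$, however the path continues. Since $F$ is an interval that spares $u_i$, it extends beyond $u_i$ on exactly one side in $<_j$. The *type* of $F$ is the triple consisting of $j$, this side, and its level.

If the level is at most $i-2$, then $F$ also enters $u_i$, with the same type. We call this *inheritance*.

*Step 2: three kinds of children to avoid.*

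(a) Call an inner child $v$ of $u_i$ *hard* if there are a leaf $z$ below $v$ and a set of at most $BM$ other leaves below $v$ that cannot be reached by $g$ or fewer pools contained in $u_i$ and sparing $z$.

There are fewer than $4r^2$ hard children. Otherwise take $4r^2$ of them, let $Z$ consist of their leaves $z$, and let $R$ be the union of their sets of other leaves. Consider $Z'$ and a collection of pools as in the definition of a trap. At least $2r^2$ of these children contain a leaf of $Z'$, and each such child meets more than $g$ pools of the collection. By (3), the collection has at least $gr^2$ members. This would be a trap.

(b) Call an inner child $v$ *saturated* if pools from all $r$ families enter it. A pool contained in $u_i$ must spare $v$. Otherwise it would meet the pool of its own family that enters $v$, and neither would contain the other.

There are fewer than $2gr^2$ saturated children. Otherwise take $Z=\emptyset$ and let $R$ have one leaf from each of $2gr^2$ saturated children. By (3), this would be a trap.

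(c) Call a child *ambiguous* if two pools of the same family but of different types enter it. We claim that if $i=0$, or if $u_i$ is not ambiguous, then $u_i$ has at most $3r$ ambiguous children.

Fix $j$. At most three types from $\mathcal F_j$ enter children of $u_i$: two of level $i-1$, and one inherited type. It suffices to show that two distinct types cannot both enter each of two children $v<_jv'$.

- Suppose their sides differ. Take a left-side pool entering $v'$ and a right-side pool entering $v$. The first contains $v$, so the pools meet. They leave $u_i$ on opposite sides, so neither contains the other.
- Suppose both sides are left, with levels $a<a'$. Take $F$ of level $a$ entering $v$, and $F'$ of level $a'$ entering $v'$. Then $F'$ contains $v$, so it meets $F$ and is not contained in $F$. Also $F'\subseteq u_{a'}$ and $F\not\subseteq u_{a'}$, so $F$ is not contained in $F'$. The case of two right sides is symmetric.

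Both cases contradict laminarity, which proves the claim.

*Step 3: the path.* Choose $u_{i+1}$ to be inner, not hard and not ambiguous. If $r$ is even, also require that it is not saturated. This excludes fewer than $2r+4r^2+3r\le9r^2$ children for odd $r$, and fewer than $9r^2+2gr^2\le11gr^2$ for even $r$. A choice therefore exists.

Let $\mathcal T_i$ be the set of types entering $u_i$, with $\mathcal T_0=\emptyset$. Each family contributes at most one type, and for even $r$ some family contributes none. Hence
$$
|\mathcal T_i|\le2k-1. \tag{4}
$$

Fix a leaf $z$ below $u_{M-1}$. For $1\le i\le M-2$, let $R_i$ contain one leaf from each child of $u_i$ other than $u_{i+1}$. Since $u_{i+1}$ is inner, $R_i$ has leaves on both sides of $z$ in every order.

*Step 4: a binomial bound.* For $\kappa\ge1$ and $t\ge0$, call an integer segment $[s,e]\subseteq[0,M-2]$ *$(\kappa,t)$-good* if the following hold.

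1. For each $i\in[s,e]$, at most $2\kappa-1$ types in $\mathcal T_i$ have level at least $s$.
2. For each $d\in[s,e]$, the set $R_{d+1}\cup\dots\cup R_e$ can be reached by at most $t$ pools that spare $z$ and have level at least $d$.

We allow the empty segment, $e=s-1$. We prove by induction on $\kappa+t$ that every $(\kappa,t)$-good segment satisfies
$$
e-s+2\le2\binom{\kappa+t}{\kappa}. \tag{5}
$$

This is clear if $e\le s$. Let $e>s$. Then $t\ge1$, because $R_e$ is nonempty. List the types in $\mathcal T_e$ of level at least $s$ as $\tau_1,\tau_2,\dots$, in nondecreasing order of level. Let $a$ be the level of $\tau_2$ if it exists, and let $a=e-1$ otherwise. In both cases $s\le a\le e-1$.

Take $d\in[s,a-1]$ and a collection as in condition 2. Pools that enter $u_e$ with type $\tau_1$ and spare $z$ contain nothing on the far side of $z$ in their order. They cannot reach all of $R_e$, so some other pool $F$ of the collection meets a leaf of $R_e$. This also holds if there is no $\tau_1$.

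The pool $F$ meets and spares $u_e$. Either it enters $u_e$ with one of the types $\tau_2,\tau_3,\dots$, or it is contained in $u_{e-1}$. In both cases its level is at least $a$, so it meets no leaf of $R_i$ for $i<a$. Deleting $F$ shows that $[s,a-1]$ is $(\kappa,t-1)$-good. By induction,
$$
a-s+1\le2\binom{\kappa+t-1}{\kappa}. \tag{6}
$$

Next we show that
$$
e-a+1\le2\binom{\kappa+t-1}{\kappa-1}. \tag{7}
$$
If $\tau_2$ does not exist, the left side is $2$ and (7) holds. Otherwise $\kappa\ge2$. By inheritance, $\tau_1$ and $\tau_2$ belong to $\mathcal T_i$ for all $a+2\le i\le e$, and their levels lie in $[s,a]$. For these $i$, at most $2\kappa-3$ types in $\mathcal T_i$ have level at least $a+1$. No type in $\mathcal T_{a+1}$ has such a level. Thus $[a+1,e]$ is $(\kappa-1,t)$-good, and induction gives (7).

Adding (6) and (7) proves (5).

Finally, $[0,M-2]$ is $(k,g)$-good. Condition 1 follows from (4), and condition 2 holds because $u_{d+1}$ is not hard. Then (5) gives $M\le2\binom{k+g}{k}$, contradicting the definition of $M$. ∎

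#### 4) The Prior

Choose one trap $(u,Z,R)$ below each of the $G$ children of the root. For each order, call the first $r+1$ leaves of $u$ a *guard group*, and likewise the last $r+1$. Each child of $u$ has at least $B\ge r+1$ leaves. Hence the guard groups lie in children that are not inner, and they are disjoint from $Z$ and $R$.

Make all guard leaves and all leaves of $Z$ high-risk. Put $q=W^{-2}$, and give each item in a leaf of $R$ probability $q/\beta\le\gamma$. All remaining items have probability zero.

Each trap has at most $2r(r+1)+4r^2\le8r^2$ high-risk leaves. Its leaves in $R$ have total entropy at most
$$
Wq\log\frac{e\beta}{q}\le\frac{4\lambda+2\log W}{W}\le3\lambda.
$$
Therefore
$$
L\le G\le H(\mathbf X)\le35Gr^2\lambda. \tag{8}
$$

Call a trap *active* if all of the following hold:

- every guard group contains a defective;
- at least half of the leaves in $Z$ contain a defective;
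- no leaf in $R$ contains a defective.

These three events are independent. Their probabilities are at least $1-2r2^{-(r+1)}\ge1/2$, at least $1/2$, and at least $1-Wq\ge1/2$. Different traps are independent. By Chebyshev's inequality, at least $G/16$ traps are active, except with probability at most $64/G\le64/L$.

In an active trap, a negative pool that meets a leaf of $R$ is contained in $u$. Otherwise it would be an interval running from an inner child to the outside of $u$, and it would contain a whole guard group. A negative pool also spares every leaf that contains a defective. So if the negative tests reach $R$, at least $gr^2$ of them are nonempty subsets of $u$.

#### 5) Counting the Tests

Fix the algorithm's random choices. For an input $x$, let $U(x)$ consist of the leaves in the sets $R$ that contain no defective and meet no negative test.

Making one item of such a leaf defective changes no test outcome. It multiplies the probability of the input by at least $q/\beta$. Thus the inputs with the same transcript as $x$ have total probability at least $|U(x)|\,q\Pr[\mathbf X=x]$. Distinct correctly decoded inputs have distinct transcripts, so
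$$
\Pr\left[\mathbf Y=\mathbf X,\ |U(\mathbf X)|\ge G/32\right]\le\frac{32}{Gq}\le\frac{32}{L}.
$$
The same bound holds after averaging over the random choices.

Outside events of total probability at most $96/L$, a correct run therefore has at least $G/32$ active traps whose sets $R$ are reached by negative tests. The nodes of different traps are disjoint, so no test is counted twice. By (8) and $h\le2Kg$,
$$
T\ge\frac{Ggr^2}{32}\ge\frac{g\,H(\mathbf X)}{1120\lambda}\ge\frac{c\,h\,H(\mathbf X)}{\lambda}.
$$
This proves Theorem 1. ∎

### B. Proof of Theorem 2

The arc system has three properties, each of which follows by induction from its definition.

1. Every point except the last has exactly one outgoing arc. Following these arcs leads to the last point in at most $h$ steps.
2. Distinct arcs $(d,e)$ and $(d',e')$ of the same colour satisfy $e\le d'$ or $e'\le d$. Indeed, the new arc of colour $k$ passes only over a system with smaller colours.
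3. Arcs of colour $1$ have length one.

The prefix pools of one colour form a laminar family. Those from the same arc are nested if they come from the same node, and disjoint otherwise. For arcs with $e\le d'$, a pool of $(d',e')$ lies inside one node of depth $e$. It is therefore contained in, or disjoint from, each pool of $(d,e)$.

The same holds for suffix pools, which gives $2k$ laminar families. When $r$ is odd we have $b=2$, so all pools of colour $1$ are nodes of the tree and form a single family. Singletons can be added to any laminar family. Thus $\mathcal F^*$ is $r$-laminar. Note also that every node of the tree is a pool.

**Lemma 3.** Every interval is a disjoint union of at most $3h$ pools of $\mathcal F^*$.

*Proof.* Consider a prefix of a node of depth $d<D$, and let $(d,e)$ be the outgoing arc. The nodes of depth $e$ contained in the prefix, if there are any, form one pool. What remains is empty or is a prefix of one node of depth $e<D$. By property 1, the prefix is a disjoint union of at most $h$ pools. The same is true of suffixes, and a single item needs one pool.

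For an interval with at least two items, take the lowest node containing it. The interval consists of a suffix of one child, at most $b-2\le h$ whole children, and a prefix of another child. ∎

We use the following result of Gilbert and Moore [4]. Given positive weights $w_1,\dots,w_m$ with sum $w$, an unknown index $i$ can be found with at most $\log(w/w_i)+2$ questions of the form "is $i\le j$?".

**Lemma 4.** Given a positive pool $F\in\mathcal F^*$, one can almost surely find a defective $x\in F$ with at most $\log(w(F)/p_x)+2h$ tests from $\mathcal F^*$.

*Proof.* A singleton needs no test. Suppose $F$ is a prefix pool for the arc $(d,e)$; suffix pools are symmetric. List its nodes of depth $e$ and positive weight as $v_1,\dots,v_m$, from left to right. Let $v_i$ be the first that contains a defective.

The question "is $i\le j$?" is answered by testing the prefix of $F$ that ends with $v_j$, which belongs to $\mathcal F^*$. So $v_i$ is found with at most $\log(w(F)/w(v_i))+2$ tests.

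Now repeat with the positive pool $v_i$ and the arc leaving $e$. After at most $h$ rounds a single item remains, and the logarithms telescope. ∎

The algorithm clears an item only after a negative test, and it finds each defective exactly once. Hence it is error-free. Every pool that it searches has weight at most one. A defective $x$ therefore costs at most $\log(1/p_x)+2h$ tests to find, and at most $6h$ tests on the pieces of the two intervals that it creates.

It remains to count the tests on the pieces of the initial intervals. If $\mu\le1$, the only initial interval is the root, which costs one test. If $\mu>1$, any two consecutive initial intervals have total weight above one. There are then fewer than $2\mu+1<3\mu$ of them, and they cost at most $9h\mu$ tests.

This proves the bound on $T$. Taking expectations and using $\sum_ip_i\log(1/p_i)\le H(\mathbf X)$ gives the bound on $\mathbb E[T]$. ∎

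### C. Proof of Corollary 1

If all $p_i\le\gamma$, then $\mu\le H(\mathbf X)/\log(1/\gamma)$. Theorem 2 therefore gives
$$
\rho\le1+\frac{17h}{\log(1/\gamma)}.
$$

For the prior of Theorem 1 and $\log n\ge200$, every error-free algorithm satisfies both $\mathbb E[T]\ge H(\mathbf X)$ and $\mathbb E[T]\ge chH(\mathbf X)/(2\log(1/\gamma))$. Since $H(\mathbf X)\ge1$, the matching lower bound on $\rho$ follows.

For fixed $k$ we have $\binom{h+k}{k}=\Theta(h^k)$, and (1) gives the first five rows of Table II. For the remaining statements we use
$$
\left(1+\frac hk\right)^k\le\binom{h+k}{k}
\qquad\text{and}\qquad
\left(1+\frac kh\right)^h\le\binom{h+k}{k}\le\left(e\left(1+\frac kh\right)\right)^h.
$$
If $k=\Theta(\log\log n)$, these show that (1) holds when $h$ is a large multiple of $\log\log n$ and fails when it is a small multiple. The second pair of inequalities also shows that a bounded $h$ satisfies (1) if and only if $k\ge(\log n)^{\Omega(1)}$. ∎
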